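# The Statistical Price of Nonlinear Matrix Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear matrix decomposition (NMD) models an $m\times n$ matrix as $f(WH)$, where $WH$ has rank at most $r$ and $f$ acts entrywise. The number of parameters does not depend on $f$. We ask whether the accuracy of denoising does. Let $m\ge n\ge r\ge 3$, and let $f$ be any nonconstant, continuous, piecewise monotone function. We prove that, under Gaussian or Laplace noise of the least favorable level, the normalized minimax risk has order either $rm$, as for the linear model, or $rm\log(en/r)$. The first case occurs exactly when $|df|$ is a doubling measure. For Poisson noise and monotone $f$, we prove the same dichotomy with a different criterion. These results give the minimax rates of all twelve models of Awari, Gillis and Vandaele. The square and the modulus never incur the logarithm, two-sided clipping always does, and the ReLU does except under Poisson noise.

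## 1. Introduction

Low-rank models are often used to remove noise. If $X=WH$, with $W\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{r\times n}$, is observed with Gaussian noise of variance $\sigma^2$, the best worst-case squared error has order $\sigma^2r(m+n)$. Each parameter costs one unit of noise variance.

Nonlinear matrix decompositions use the same factors but take
$$X=f(WH).$$
Awari, Gillis and Vandaele [1] gave a single algorithm for four choices of $f$ and three loss functions, and used it for denoising. The choice of $f$ affects only one scalar step of their algorithm. This suggests a statistical question: *which nonlinearities can be used without losing the denoising accuracy of the linear model, and how much do the others lose?*

**Contributions.** We answer this question up to constant factors for every continuous piecewise monotone $f$, under Gaussian and Laplace noise. Only two rates occur, and a scalar condition on $f$ decides between them. We give a second criterion for Poisson noise, and deduce the rates of the twelve models of [1]. We assume no incoherence, randomness or boundedness of the factors, and $f$ need not be smooth or algebraic.

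**Outline.** Section 2 reviews earlier work, and Section 3 explains why it does not settle the question. Section 4 states the results. The supplementary material contains the proofs.

## 2. Background on denoising and NMDs

The four nonlinearities of [1] are:

- **ReLU:** $f(t)=\max(0,t)$;
- **CSF** (component-wise square factorization): $f(t)=t^2$;
- **MinMax:** $f(t)=\min(b,\max(a,t))$, with $a<b$;
- **Modulus:** $f(t)=|t|$.

Saul [2] introduced the ReLU model and showed that it represents every identity matrix at rank 3. Gillis, Saha, Sicilia and Vandaele [3] determined the computational complexity of the CSF and Modulus models.

For the linear model, the rate $r(m+n)$ follows from the covering bound of Candès and Plan [4]. Ganti, Balzano and Willett [5] studied low-rank matrices observed through an unknown monotone Lipschitz function. The general tools available for nonlinear models introduce logarithms. One can count sign patterns, as Srebro, Alon and Jaakkola [6] did. One can also use the bound of Zhang and Kileel [7] for polynomial images of $\mathbb R^d$ in $\mathbb R^N$, which contains a term $d\log N$. In classification, Massart and Nédélec [8] showed that a logarithm of this kind is necessary for classes containing all sparse patterns. Our lower bound uses the same mechanism.

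For Poisson data and the linear model, Cao and Xie [9] assume that the intensities are bounded above and away from zero. McRae and Davenport [10] obtain Frobenius bounds and name other metrics, including the distance between square roots used below, as a research direction. Jain and Orlitsky [11] give an efficient estimator whose $\ell_1$ error is optimal up to logarithms.

We know of no earlier characterization of the nonlinearities that preserve the linear rate.

## 3. Motivations

There are three reasons to look for such a characterization.

a) Models are usually compared at equal rank. This equalizes the number of parameters, but it need not equalize the ability to fit noise.

b) Counting regions does not distinguish the models. The ReLU and Modulus models are polynomial on exactly the same regions of the parameter space, and $|t|=2\max(0,t)-t$. Nevertheless, their risks have different orders.

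c) The framework of [1] is designed to accept new nonlinearities. It is therefore useful to have a criterion that can be checked on the scalar function alone.

## 4. Minimax risk of NMDs

By transposition, we assume $m\ge n\ge r$. We write
$$\mathcal M_f=\{f(WH):W\in\mathbb R^{m\times r},\ H\in\mathbb R^{r\times n}\},\qquad L=\log(en/r).$$
Throughout, $f$ is continuous and nonconstant, and $\mathbb R$ can be divided into $\kappa<\infty$ intervals on each of which $f$ is monotone.

### 4.1. Noise models

Each loss in [1] is a negative log-likelihood. We use the corresponding noise, independent across entries, with level $\sigma>0$.

- **Gaussian noise (Frobenius loss).** Here $Y=X+\sigma G$ with $G$ standard Gaussian. The error is $\sigma^{-2}\|\hat X-X\|_F^2$.
- **Laplace noise ($\ell_1$ loss).** Here $Y=X+\sigma\Xi$, where the entries of $\Xi$ have density $e^{-|z|}/2$. The error is $\sum_{ij}\min(y_{ij}^2,y_{ij})$, where $y_{ij}=|\hat X_{ij}-X_{ij}|/\sigma$.
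- **Poisson noise (Kullback–Leibler, or KL, loss).** Here $f\ge0$ and $Y_{ij}\sim\mathrm{Poisson}(X_{ij}/\sigma)$. The error is $\sigma^{-1}\sum_{ij}(\hat X_{ij}^{1/2}-X_{ij}^{1/2})^2$.

In each case, the error is within constant factors of the Bhattacharyya divergence between the two laws of $Y$. We define
$$R(f)=\sup_{\sigma>0}\ \inf_{\hat X}\ \sup_{X\in\mathcal M_f}\ \mathbb E\,\mathrm{error}(\hat X,X),$$
where the infimum is over all estimators. For ReLU, CSF and Modulus, $\mathcal M_f$ is a cone, so all noise levels give the same value.

### 4.2. Gaussian and Laplace noise

Let $\mu(I)$ be the total variation of $f$ on the interval $I$. We call $f$ **doubling** if there is a constant $D$ such that
$$\mu(I)\le D\,\mu(J)\quad\text{for all adjacent intervals }I,J\text{ of equal length.}\tag{1}$$

**Theorem 1.** *Under Gaussian or Laplace noise:*

1. *If $f$ is doubling, then $c\,rm\le R(f)\le C\,rm$.*
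2. *If $f$ is not doubling and $r\ge3$, then $c\,rmL\le R(f)\le C\,rmL$.*

*The constant $c>0$ is absolute. The constant $C$ depends only on $(\kappa,D)$ in the first case and on $\kappa$ in the second. The upper bounds are attained by any estimator that minimizes $\sigma^{-2}\|Y-\hat X\|_F^2$, respectively $\sigma^{-1}\|Y-\hat X\|_1$, over $\mathcal M_f$ to within an additive error of 1.*

Doubling functions include $|t|^p$ for $p>0$, nonconstant polynomials, and piecewise linear functions with no zero slope.

A doubling function has infinite variation on both half-lines, by (S3) below. Hence ReLU, MinMax, softplus, sigmoid and the exponential are not doubling. In particular, smoothing the ReLU into a softplus leaves the logarithm in place, whereas giving it a fixed nonzero slope on the negative axis removes it.

### 4.3. Poisson noise

For $f\ge0$, let $\mu(I)$ now be the total variation of $\log f$ on the closed interval $I$, with $\mu(I)=\infty$ if $f$ vanishes somewhere on $I$. We call $\log f$ **locally doubling** if, for some $D$, inequality (1) holds whenever $\mu(J)\le1/D$.

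**Theorem 2.** *Let $f\ge0$ be monotone. Under Poisson noise:*

1. *If $\log f$ is locally doubling, then $c\,rm\le R(f)\le C\,rm$. The same bounds hold for $t\mapsto f(t^2)$.*
2. *Otherwise, for $r\ge3$, we have $c\,rmL\le R(f)\le C\,rmL$.*

*The constants are absolute, except that $C$ depends on $D$ in the first case.*

The first case contains the exponential, whose logarithm is linear. It also contains $\max(0,t)^\lambda$ for $\lambda>0$. Indeed, if $J=[t,t+h]$ has $\mu(J)\le\lambda\log(3/2)$, then $h\le t/2$, and both neighbors of $J$ have measure at most $2\mu(J)$. Taking $\lambda=1$ or $1/2$, and composing with $t^2$ where needed, covers ReLU, CSF and Modulus.

The second case contains every monotone $f$ with a finite positive limit at $+\infty$, such as MinMax. To see this, suppose that local doubling holds and apply it to $J=[t,t+h]$ and $I=[t-h,t]$ with $t$ large. Letting $h\to\infty$ and then $t\to\infty$ forces $f$ to be constant.

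### 4.4. The twelve models

Theorems 1 and 2 give Table 1.

**Table 1.** Order of the minimax risk for $m\ge n\ge r\ge3$. For MinMax with Poisson noise, $a\ge0$.

| Nonlinearity | Frobenius (Gaussian) | KL (Poisson) | $\ell_1$ (Laplace) |
|---|---|---|---|
| ReLU | $rm\log(en/r)$ | $rm$ | $rm\log(en/r)$ |
| CSF | $rm$ | $rm$ | $rm$ |
| MinMax | $rm\log(en/r)$ | $rm\log(en/r)$ | $rm\log(en/r)$ |
| Modulus | $rm$ | $rm$ | $rm$ |

The logarithm is the cost of locating isolated entries. A long, nearly flat part of $f$ allows about $r/2$ exceptional entries to be placed anywhere in each row. For the ReLU, the background is zero. Under Poisson noise a zero background produces no counts, so it cannot conceal these entries.

The main task is to show that nothing else can produce a logarithm. We construct polynomials of bounded degree that measure how far $f(t)$ is from a given value. Random sums of these polynomials then locate the errors of a nearby matrix using only $O(rm)$ bits.

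## 5. Conclusion

NMDs of equal rank need not have equal statistical complexity. For piecewise monotone nonlinearities under Gaussian or Laplace noise, there are two possible rates, and the doubling condition separates them. Under Poisson noise, the relevant condition concerns $\log f$, which makes the ReLU an exception among the clipping models.

These results concern statistical accuracy and do not guarantee that an efficient algorithm attains it. Our Poisson estimator is based on tests, and we do not prove that the KL minimizer attains the same rate. We also leave open the logarithmic lower bound at ranks 1 and 2, and the Poisson criterion for general nonmonotone functions.

## References

[1] A. Awari, N. Gillis, A. Vandaele, Alternating direction method of multipliers for nonlinear matrix decompositions, arXiv:2512.17473.

[2] L. K. Saul, A nonlinear matrix decomposition for mining the zeros of sparse data, SIAM J. Math. Data Sci. 4 (2022).

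[3] N. Gillis, S. Saha, S. Sicilia, A. Vandaele, On the complexity of low-rank matrix signing and entrywise power matrix factorization, arXiv:2607.04875.

[4] E. Candès, Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, IEEE Trans. Inf. Theory 57 (2011).

[5] R. Ganti, L. Balzano, R. Willett, Matrix completion under monotonic single index models, NIPS, 2015.

[6] N. Srebro, N. Alon, T. Jaakkola, Generalization error bounds for collaborative prediction with low-rank matrices, NIPS, 2004.

[7] Y. Zhang, J. Kileel, Covering number of real algebraic varieties and beyond: improved bounds and applications, arXiv:2311.05116.

[8] P. Massart, É. Nédélec, Risk bounds for statistical learning, Ann. Statist. 34 (2006).

[9] Y. Cao, Y. Xie, Poisson matrix recovery and completion, arXiv:1504.05229.

[10] A. McRae, M. Davenport, Low-rank matrix completion and denoising under Poisson noise, arXiv:1907.05325.

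[11] A. Jain, A. Orlitsky, Linear-sample learning of low-rank distributions, arXiv:2010.00064.

[12] H. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968).

[13] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, J. Combin. Theory Ser. A 69 (1995).

[14] P. Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream computation, J. ACM 53 (2006).

[15] S. Pettie, D. Wang, Sketching, moment estimation, and the Lévy–Khintchine representation theorem, ITCS, 2025.

[16] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[17] Y. Baraud, L. Birgé, M. Sart, A new method for estimation and model selection: $\rho$-estimation, Invent. Math. 207 (2017).

[18] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, COLT, 2015.

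[19] D. Gale, Neighborly and cyclic polytopes, Proc. Sympos. Pure Math. 7 (1963).

[20] A. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

---

# Supplementary Material

Section S1 bounds packing numbers, and Section S2 constructs the polynomials needed to apply these bounds. Sections S3 and S4 prove the upper and lower bounds of both theorems.

We write $\theta=(W,H)\in\mathbb R^d$, where $d=r(m+n)\le2rm$. Entries are indexed by $i\in\{1,\dots,N\}$, with $N=mn$, and $T_i(\theta)=(WH)_i$. The interval $[t,t']$ has endpoints $t,t'$ in either order. The constants $c,C$ may change from line to line, and never depend on $m,n,r$ or $\sigma$. The symbol $\asymp$ denotes equality up to such constants.

Let $\Phi(y)$ be either $y^2$ or $\min(y^2,y)$. In both cases,
$$\lambda^2\Phi(y)\le\Phi(\lambda y)\le\lambda\Phi(y)\qquad(0\le\lambda\le1).\tag{S1}$$
Since $\sqrt\Phi$ is increasing and concave, the formula $\rho(X,X')^2=\sum_i\Phi(|X_i-X_i'|)$ defines a metric.

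A set has **local entropy at most $A$** at a point if, for all $s>0$ and $0<\varepsilon\le1$, each of its $\varepsilon s$-separated subsets within distance $s$ of that point has at most $(e/\varepsilon)^A$ elements.

## S1. Packing bounds

**Lemma S1 (Random tests).** *Let $Q$ be a random polynomial on $\mathbb R^d$ of degree at most $k$, and let $J$ be a random union of at most $\kappa$ intervals, with any joint law. Suppose that, for every pair $\theta\ne\theta'$ in a set of $M$ points, exactly one of $Q(\theta),Q(\theta')$ lies in $J$ with probability at least $\delta\in(0,1]$. Then $\log M\le C_{k,\kappa}\,d\log(e/\delta)$.*

*Proof.* By Warren's theorem [12], $p\ge d$ polynomials of degree at most $k$ in $d$ variables have at most $(Ckp/d)^d$ sign patterns, zero signs included. The results of $v$ tests are determined by the signs of $2\kappa v$ polynomials. The sets $\{(Q,J):Q(\theta)\in J\}$, indexed by $\theta$, therefore have VC dimension $v\le C_{k,\kappa}d$. Haussler's theorem [13] bounds the size of a $\delta$-separated family of such sets, under any probability measure, by $e(v+1)(2e/\delta)^v$. ∎

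Testing one randomly chosen entry would lose a factor depending on $N$. The next lemma tests all entries at once. Random sums with infinitely divisible coefficients are familiar from sketching [14, 15].

**Lemma S2 (Truncated polynomials).** *Let $q_j$ be countably many polynomials on $\mathbb R^d$ of degree at most $k$, with weights $w_j\ge0$. Put*
$$v(\theta)=(\arctan q_j(\theta))_j,\qquad \|v\|^2=\sum_jw_jv_j^2.$$
*Then $\{v(\theta)\}$ has local entropy at most $C_kd$ at $0$.*

*Proof.* Rescale the weights so that $s=1$, and take a finite $\varepsilon$-separated set in the unit ball. We may discard all but finitely many indices $j$ while keeping the separation at least $\varepsilon/2$. Let
$$Q=\sum_j(\xi_j^+-\xi_j^-)\,q_j,$$
where the $\xi_j^\pm$ are independent Poisson variables with means $w_j/2$.

Write $\delta(u,u')=|\arctan u-\arctan u'|$. Fix two points $\theta,\theta'$ of the set, and put
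$$u_j=q_j(\theta),\qquad u_j'=q_j(\theta'),\qquad \Delta=\mathbb E\,\delta(Q(\theta),Q(\theta')).$$
Call $j$ *large* if $\max(|u_j|,|u_j'|)>1$, and *small* otherwise. The large indices have total weight at most $2(4/\pi)^2<4$.

Let $B,B'$ be the contributions of the small indices to $Q(\theta),Q(\theta')$. Since $\sum_{\rm small}w_ju_j^2\le(4/\pi)^2<2$, we have
$$\mathbb EB^2\le2,\qquad \mathbb E\cosh B=\exp\sum_{\rm small}w_j(\cosh u_j-1)\le e^2.$$
The same bounds hold for $B'$.

The Poisson variables with large indices are independent of $B,B'$. Consider the event that they all vanish, and the events that one $\xi_j^+$ equals 1 while the others vanish. These give
$$\mathbb E\,\delta(B,B')\le e^4\Delta,\qquad \sum_{\rm large}w_j\,\mathbb E\,\delta(B+u_j,B'+u_j')\le2e^4\Delta.$$

*Small indices.* We have $|B-B'|\le(1+B^2+B'^2)\,\delta(B,B')$. By Cauchy–Schwarz,
$$\sum_{\rm small}w_j\delta(u_j,u_j')^2\le\mathbb E(B-B')^2\le\Big(\mathbb E\big[|B-B'|^3(1+B^2+B'^2)\big]\;\mathbb E\,\delta(B,B')\Big)^{1/2}\le C\sqrt\Delta.$$

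*Large indices.* With probability at least $3/4$, both $|B|$ and $|B'|$ are at most 4. On this event, translation by $B$ changes the distance $\delta$ by a bounded factor, and $|B-B'|\le C\delta(B,B')$. Hence
$$\delta(u_j,u_j')\le C\delta(B+u_j,B+u_j')\le C\delta(B+u_j,B'+u_j')+C\delta(B,B').$$
Taking expectations and summing gives $\sum_{\rm large}w_j\delta(u_j,u_j')\le C\Delta$.

Since $\delta\le\pi$, the two estimates imply $\varepsilon^2\le C\sqrt\Delta$. Finally, let $\tau$ be an independent standard Cauchy variable. The test $Q(\theta)>\tau$ separates our two points with probability $\Delta/\pi\ge c\varepsilon^4$. Lemma S1 completes the proof. ∎

We now transfer this bound to functions that are not polynomials. Only their magnitudes need to be described by polynomials.

**Lemma S3 (Envelopes).** *Let each of $f_1,\dots,f_N$ have at most $\kappa$ monotone pieces, and give $\mathcal X=\{(f_i(T_i(\theta)))_i\}$ the metric $\rho$.*

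1. *The local entropy of $\mathcal X$ at $0$ is at most $C_\kappa dL$.*
2. *It is at most $C_{\kappa,k,C_1}d$ if there are weights $w_{ij}\ge0$ and polynomials $P_{ij}$ of degree at most $k$ such that, for all $i$ and $t$,*
$$C_1^{-1}\Phi(|f_i(t)|)\le\sum_jw_{ij}\arctan^2P_{ij}(t)\le C_1\Phi(|f_i(t)|).\tag{S2}$$

*Proof.* Fix an $\varepsilon s$-separated subset of $\mathcal X$ within distance $s$ of $0$. Say that $\eta\in\mathbb R_+^N$ is an *envelope* of $X$ if
$$\sum_i(\Phi(|X_i|)-\eta_i)_+\le\varepsilon^2s^2/16.$$

We first count the points that share an envelope with $\|\eta\|_1\le\Lambda s^2$, where $\Lambda\ge1$. Put $\Psi(x)=\operatorname{sign}(x)\Phi(|x|)$. Treating equal and opposite signs separately, (S1) gives
$$\Phi(|x-x'|)\le4|\Psi(x)-\Psi(x')|.$$
Thus two such points satisfy $\|\Psi(X)-\Psi(X')\|_1\ge\varepsilon^2s^2/4$. After coordinate $i$ is clipped to $[-\eta_i,\eta_i]$, their distance is still at least $\varepsilon^2s^2/8$.

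Draw $(i,\tau)$ uniformly from $\bigcup_i\{i\}\times[-\eta_i,\eta_i]$. The test $\Psi(f_i(T_i(\theta)))>\tau$ separates the two points with probability at least $\varepsilon^2/(16\Lambda)$. It asks whether $T_i(\theta)$ lies in a union of at most $\kappa$ intervals. By Lemma S1, at most $(e\Lambda/\varepsilon)^{Cd}$ points share this envelope.

For the first claim, use the envelopes
$$\eta_i=\frac{s^2}{d}\Big(1+\big\lfloor d\,\Phi(|X_i|)/s^2\big\rfloor\Big).$$
The integer parts sum to at most $d$. There are therefore at most $\binom{N+d}{d}\le(e(1+N/d))^d$ such envelopes, and we can take $\Lambda=1+N/d$. The claim follows from $N/d\le n/r$.

For the second claim, let $v(\theta)=(\arctan P_{ij}(T_i(\theta)))_{ij}$, with weights $w_{ij}$, and let $v_i$ be its $i$th block. Our points satisfy $\|v\|^2\le C_1s^2$. By Lemma S2, we can select at most $(e/\varepsilon)^{Cd}$ of these vectors so that every $v$ has a selected $v^*$ with
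$$\|v-v^*\|^2\le\varepsilon^2s^2/(32C_1).$$
By (S2),
$$\Phi(|X_i|)\le2C_1\|v_i^*\|^2+2C_1\|v_i-v_i^*\|^2.$$
Hence $\eta_i=2C_1\|v_i^*\|^2$ is an envelope of $X$, with $\Lambda=2C_1^2$. ∎

## S2. Construction of the polynomials

Suppose that (1) holds inside an interval $K$ with $0<\mu(K)<\infty$. Each half of a subinterval then carries a fraction of its mass between $1/(1+D)$ and $D/(1+D)$. Comparing with dyadic subintervals gives the standard estimates
$$c\Big(\frac{|I|}{|K|}\Big)^\beta\le\frac{\mu(I)}{\mu(K)}\le C\Big(\frac{|I|}{|K|}\Big)^\alpha\qquad(I\subset K).\tag{S3}$$
The constants and the exponents $0<\alpha\le1\le\beta$ depend only on $D$. We fix an integer $\nu\ge2\beta/\alpha$, and recall that $\arctan^2u\asymp\min(1,u^2)$.

**Lemma S4 (Doubling functions).** *If $f$ is doubling, then $f-x$ satisfies (S2) for every $x\in\mathbb R$, with $k$ and $C_1$ depending only on $(\kappa,D)$.*

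*Proof.* The function $F=|f-x|$ has at most $2\kappa$ closed monotone pieces, and its variation measure is $\mu$. By (S3), nondegenerate intervals have positive measure and half-lines have infinite measure. Thus $F$ attains its minimum on each piece at a finite endpoint, which we call the *anchor* of the piece. If $z$ is the anchor of the piece containing $t$, then
$$F(t)=F(z)+\mu[z,t].\tag{S4}$$

*Construction.* For each piece and each $y\in2^{\mathbb Z}$, let $I$ be the part of the piece where $y\le F\le2y$. If $I$ is nonempty, choose $p\in I$. List the anchors of all pieces that satisfy $F\le y/2$ as $z_1,z_2,\dots$, in order of increasing distance $R_j=|z_j-p|$. Give weight $\Phi(y)$ to the polynomial
$$P(t)=\prod_j\Big(\frac{t-z_j}{p-z_j}\Big)^{\nu^j}.$$
An empty product equals 1. The degree is at most $2\nu^{2\kappa}$.

*Lower bound.* Let $t\in I$. Then $\mu[p,t]\le y$ and $\mu[t,z_j]\ge y/2$. So $[t,z_j]$ carries at least a third of the mass of $[p,t]\cup[t,z_j]$. By (S3), $|t-z_j|\ge c|p-z_j|$, and therefore $|P(t)|\ge c$.

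Every $t$ with $F(t)>0$ lies in one of the sets $I$, and there $\Phi(y)\ge\Phi(F(t))/4$. This proves the lower bound in (S2).

*Upper bound.* Let $F(t)\le c_0y$, where $c_0\le1/2$ is a small constant. By (S4), the anchor of the piece containing $t$ is one of the roots, say $z_l$, and $\mu[t,z_l]\le F(t)$.

Put $R=\max(R_l,|t-z_l|)$ and $K=[p-2R,p+2R]$. Since $\mu[p,z_1]\ge y/2$, the two sides of (S3) give
$$\Big(\frac{|t-z_l|}{R}\Big)^\beta\le C\frac{F(t)}{\mu(K)}\le C\frac{F(t)}y\Big(\frac{R_1}R\Big)^\alpha.$$
For small $c_0$, this forces $|t-z_l|<R$, so $R=R_l$. It follows that $|t-z_j|/R_j$ is at most 3 for $j>l$, and at most $3R_l/R_1$ for $j<l$. Consequently,
$$|P(t)|\le C\Big(\frac{F(t)}y\Big)^{\nu^l/\beta}\Big(\frac{R_l}{R_1}\Big)^{\sum_{j<l}\nu^j-\alpha\nu^l/\beta}\le C\Big(\frac{F(t)}y\Big)^2.$$
Here we used $\sum_{j<l}\nu^j\le2\nu^{l-1}\le\alpha\nu^l/\beta$ and $\nu^l/\beta\ge2$.

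There are at most $2\kappa$ polynomials for each $y$. By (S1), their total contribution is at most
$$C\sum_{y\in2^{\mathbb Z}}\Phi(y)\min\big(1,(F(t)/y)^4\big)\le C\Phi(F(t)).\qquad∎$$

For Poisson noise we use the bounded contrast
$$\gamma(x,x')=\frac{x'-x}{x'+x},\qquad\gamma(0,0)=0.$$

**Lemma S5 (Locally doubling logarithms).** *Let $f\ge0$ be monotone, with $\log f$ locally doubling, and let $x=f(t_0)>0$. Then $t\mapsto\gamma(x,f(t))$ satisfies (S2) for $\Phi(y)=y^2$, with $k$ and $C_1$ depending only on $D$.*

*Proof.* Let $\omega(h)=\mu[t_0-h,t_0+h]$, where $\mu$ is the variation of $\log f$. This function is continuous with values in $[0,\infty]$, and $\omega(0)=0$. It reaches $1/D$. Otherwise $\mu$ would be finite and doubling on all of $\mathbb R$, hence zero by (S3).

For $j\ge0$, put $y_j=2^{-j}/D$ and choose $h_j$ with $\omega(h_j)=y_j$. Take
$$w_j=y_j^2,\qquad P_j(t)=\big((t-t_0)/h_j\big)^\nu.$$

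Fix $t$, and let $h=|t-t_0|$ and $y=\min(\omega(h),y_0)$. Monotonicity and local doubling give
$$|\gamma(x,f(t))|=\tanh\big(\mu[t_0,t]/2\big)\asymp y.$$
The indices with $h_j\le h$ contribute an amount of order $y^2$ to $\sum_jw_j\min(1,P_j(t)^2)$. For the other indices, $y\le y_j$, and (S3) applies inside $[t_0-h_j,t_0+h_j]$. It gives $P_j(t)^2\le C(y/y_j)^4$, so these indices contribute at most $Cy^2$. ∎

## S3. Upper bounds on the risk

We first recall the standard passage from local entropy to a maximal inequality.

**Lemma S6 (Localization).** *Let a separable metric space have local entropy at most $A\ge1$ at its point $X^0$. Let $V$ be a centered process with continuous paths and $V(X^0)=0$. Suppose that $V(X)-V(X')$ has sub-Gaussian norm at most $C_0\rho(X,X')$. Then, for each $\lambda>0$,*
$$\mathbb E\sup_X\big[V(X)-\lambda\rho(X,X^0)^2\big]\le C_{C_0,\lambda}A.$$

*Proof.* Let $Z_s$ be the supremum of $V$ on the ball of radius $s$. Dudley's tail inequality [16, Theorem 8.1.6] gives $Z_s\le Cs(\sqrt A+u)$ with probability at least $1-2e^{-u^2}$. Hence $\mathbb EZ_s^4\le Cs^4A^2$.

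Put $s_j=2^j\sqrt A$. Since $(z-y)_+\le z^4/y^3$ for $y>0$, the required expectation is at most
$$\mathbb EZ_{s_0}+\sum_{j\ge1}\mathbb E(Z_{s_j}-\lambda s_{j-1}^2)_+\le CA+C\sum_{j\ge1}A^2/s_j^2\le CA.\qquad∎$$

Replacing $f$ by $f/\sigma$ does not change $\kappa$ or $D$, so we take $\sigma=1$. Let $X\in\mathcal M_f$ be the true matrix.

**Gaussian noise.** Apply Lemmas S3 and S4 to $f_i=f-X_i$. The local entropy of $\mathcal M_f$ at $X$ is at most $A=CdL$ in general, and at most $A=Cd$ if $f$ is doubling. A minimizer to within 1 satisfies
$$\|\hat X-X\|_F^2\le2\langle G,\hat X-X\rangle+1.$$
Lemma S6 with $\lambda=1/2$ gives $\mathbb E\|\hat X-X\|_F^2\le CA$.

**Laplace noise.** The same entropy bounds hold with $\Phi(y)=\min(y^2,y)$. For a standard Laplace variable $\xi$,
$$\mathbb E(|\xi-u|-|\xi|)=|u|-1+e^{-|u|}\in\big[\Phi(|u|)/e,\ \Phi(|u|)\big].\tag{S5}$$
Let $V(X')$ be $\|Y-X\|_1-\|Y-X'\|_1$ minus its mean. Then
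$$\rho(\hat X,X)^2/e\le V(\hat X)+1.$$

To bound the increments of $V$, put $\zeta(\xi)=|\xi-u|-|\xi-u'|$. We have
$$|\zeta(\xi)-\zeta(0)|\le2\min(|u-u'|,|\xi|)\le2\sqrt{\Phi(|u-u'|)}\,\sqrt{1+|\xi|}.$$
The last factor is sub-Gaussian. By independence across entries, $V$ satisfies the assumption of Lemma S6. Taking $\lambda=1/(2e)$ gives $\mathbb E\rho(\hat X,X)^2\le CA$. This proves the upper bounds of Theorem 1.

**Poisson noise.** We use an antisymmetric test, following the principle of $\rho$-estimation [17]. Define
$$\mathcal T(X',X'')=\sum_i\gamma(X_i',X_i'')\Big(Y_i-\frac{X_i'+X_i''}2\Big).$$
Let $\hat X$ minimize $X'\mapsto\sup_{X''\in\mathcal M_f}\mathcal T(X',X'')$ over $\mathcal M_f$ to within 1.

For $X'\in\mathcal M_f$, write $g_i=\gamma(X_i,X_i')$ and $\chi(X')=\sum_i(X_i+X_i')g_i^2$. The quantity $\chi(X')$ dominates both the error of $X'$ and $\langle X,g^2\rangle$, where squares are entrywise. Moreover,
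$$\mathcal T(X,X')=\langle Y-X,g\rangle-\chi(X')/2.$$
Put
$$S=\sup_{X'}\Big[|\langle Y-X,g\rangle|-\tfrac14\langle X,g^2\rangle\Big].$$
By antisymmetry and the definition of $\hat X$,
$$\chi(\hat X)/4-S\le\mathcal T(\hat X,X)\le\sup_{X'}\mathcal T(X,X')+1\le S+1.$$
The error is therefore at most $8S+4$.

We bound $\mathbb ES$ by offset symmetrization, as in [18]. Note that
$$\pm\langle Y-X,g\rangle-\tfrac14\langle X,g^2\rangle=\langle Y-X,\pm g+g^2/8\rangle-\tfrac18\langle Y+X,g^2\rangle.$$
Let $Y'$ be an independent copy of $Y$, and let $U=Y+Y'$. Both suprema below are nonnegative, since $g=0$ is allowed. Jensen's inequality gives
$$\mathbb ES\le\sum_\pm\mathbb E\sup_{X'}\Big[\langle Y-Y',\pm g+g^2/8\rangle-\tfrac18\langle U,g^2\rangle\Big].$$
Conditionally on $U$, each $Y_i-Y_i'$ is a sum of $U_i$ independent random signs. Since $|g_i|\le1$, both processes have sub-Gaussian increments for the distance $(\sum_iU_i(g_i-g_i')^2)^{1/2}$.

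Apply Lemma S3 with $\Phi(y)=y^2$ and
$$f_i(t)=\sqrt{U_i}\;\gamma(X_i,f(t)).$$
Its first part and Lemma S6 give $\mathbb ES\le CdL$.

Now suppose that $\log f$ is locally doubling. If $X_i>0$, Lemma S5 verifies (S2), after its weights are multiplied by $U_i$. If $X_i=0$, then $U_i=0$ almost surely, and (S2) is trivial. Hence $\mathbb ES\le Cd$. For the nonlinearity $f(t^2)$, use the polynomials $P_j(t^2)$. This proves the upper bounds of Theorem 2.

## S4. Lower bounds on the risk

In this section, $g=f$ for Gaussian and Laplace noise, and $g=\log f$ for Poisson noise. In both cases, $\mu$ is the variation of $g$.

**Lemma S7 (A flat interval next to a step).** *Suppose that $f$ is not doubling or, in the Poisson case, that $\log f$ is not locally doubling. For every integer $\Lambda\ge2$, there are $t_*$ and $h\ne0$ such that $\Delta=|g(t_*+h)-g(t_*)|$ is positive and*
$$|g(t_*-uh)-g(t_*)|\le4\kappa\Delta/\Lambda\qquad(0\le u\le\Lambda).$$
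*In the Poisson case, we also have $f(t_*)>0$ and $\Delta\le1/4$.*

*Proof.* Take intervals $I,J$ that violate the relevant condition with $D=\Lambda^\Lambda$. By reflection, assume that $I$ lies to the right of $J$. Cut $I$ into equal consecutive intervals $I_1,\dots,I_\Lambda$, and let $J_j=J\cup I_1\cup\dots\cup I_j$. Put $y_j=\mu(J_j)$, or $y_j=\min(1,\mu(J_j))$ in the Poisson case.

We have $y_\Lambda>0$ and $y_\Lambda\ge\Lambda^\Lambda y_0$. Hence some $j\ge1$ satisfies $y_j>0$ and $y_j\ge\Lambda y_{j-1}$. For this $j$,
$$\mu(J_{j-1})\le y_j/\Lambda,\qquad\mu(I_j)\ge y_j/2.$$
Let $t_*$ be the left endpoint of $I_j$. Since $g$ has at most $\kappa$ monotone pieces, continuity gives a point $t_*+h\in I_j$ with $\Delta=y_j/(4\kappa)$. The conclusion follows from $[t_*-\Lambda h,t_*]\subset J_{j-1}$. ∎

**Reduction to testing.** We use two standard facts.

- The Gilbert–Varshamov bound gives, for $q\ge2$ and $K\ge1$, a code $\mathcal C\subset\{1,\dots,q\}^K$ with Hamming distances at least $K/4$ and $\log|\mathcal C|\ge(K/8)\log q$.
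- Consider $M\ge2$ hypotheses whose pairwise KL divergences are at most a sufficiently small constant times $\log M$. Then the minimax error is at least a constant times their smallest pairwise error [20, Chapter 2]. This applies because the square root of each of our errors is a metric.

In the families below, the KL divergence is at most a constant times the error. This is immediate for Gaussian noise and follows from (S5) for Laplace noise. For Poisson noise, corresponding entries will be equal or within a factor of 2, and the divergence between means $x,x'$ is at most $(x-x')^2/x'$.

Suppose that $\mathcal M_f$ contains matrices indexed by $\mathcal C$, whose varying entries take two values $x_0,x_1$, and any two of which differ in between $K/4$ and $2K$ entries. Choose $\sigma$ so that the single-entry error between $x_0$ and $x_1$ equals $\lambda=c\log q$, with $c$ small. The two facts give
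$$R(f)\ge cK\log q.\tag{S6}$$
The bound remains valid if each matrix is only within error $\lambda/100$ of this two-valued form. Indeed, the square roots of the pairwise errors then change by at most 20%.

**The bound $rm$.** Choose two distinct values in the range of $f$. In the Poisson case, choose them positive and within a factor of 2. The first $r$ columns of $WH$ can be prescribed freely, with the other columns set to zero. Thus (S6), with $q=2$ and $K=rm$, gives $R(f)\ge c\,rm$.

**The bound $rmL$.** Let $r\ge3$, and put
$$\ell=\lfloor(r-1)/2\rfloor,\qquad q=\lfloor n/\ell\rfloor,\qquad K=m\ell.$$
Fix $\ell$ disjoint groups of $q$ columns. A codeword selects, for each row $i$ and each group $l$, one column $s_{il}$ of that group.

Apply Lemma S7 with $\Lambda\ge\max(n^{2\ell},400\kappa mn)$. Using the polynomials that show cyclic polytopes to be neighborly [19], define
$$Z_{ij}=t_*+h\Big(1-\prod_{l=1}^{\ell}(j-s_{il})^2\Big).$$
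Each row is a polynomial in $j$ of degree $2\ell$. Hence $\operatorname{rank}Z\le2\ell+1\le r$, and $f(Z)\in\mathcal M_f$.

At the selected positions, $Z_{ij}=t_*+h$. Elsewhere, $Z_{ij}=t_*-uh$ with $0\le u\le n^{2\ell}$, so
$$|g(Z_{ij})-g(t_*)|\le\Delta/(100mn).$$
Take $x_0=f(t_*)$ and $x_1=f(t_*+h)$. Each unselected entry is within error $\lambda/(100mn)$ of $x_0$. For Gaussian and Laplace noise, this follows from (S1). For Poisson noise, it follows from $v^2/8\le(e^{v/2}-1)^2\le v^2$ for $|v|\le1/4$.

Therefore (S6) applies. Since $\ell\ge r/4$ and $q\ge\max(2,n/r)$, it gives
$$R(f)\ge c\,m\ell\log q\ge c'\,rm\log(en/r).$$
This completes the proofs of Theorems 1 and 2. ∎
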